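\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{invariant}[theorem]{Invariant}
\newtheorem{example}[theorem]{Example}
\newcommand{\bX}{\mathbf{X}}

\title{Approximately EFX and PO Allocations for Bivalued Chores:\\ A Short Proof from One Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study indivisible chores with additive costs, where every item costs every agent either $1$ or $k$, for a common $k>1$. Lin, Wu and Zhou (2025) proved that a $(2-1/k)$-EFX and Pareto optimal (PO) allocation can be found in polynomial time. Their proof builds on an earlier market algorithm for EF1 and PO allocations. We give a short, self-contained proof that does not use that algorithm. One maximum matching fixes all payments, a greedy loop evens out the earnings, and then each agent is offered one exchange. The same matching leads to a polynomial-time algorithm for exact EFX and PO whenever $1<k\le 2$, which extends their result for $k=2$.
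\end{abstract}

\section{Introduction}

A basic task in fair division is to distribute $m$ indivisible chores among $n$ agents who disagree about how costly the chores are. One would like the outcome to be both fair and efficient. The usual efficiency requirement is Pareto optimality (PO). Since envy cannot always be avoided, fairness is measured by how easily it disappears. An allocation is EF1 if every agent stops envying after dropping \emph{some} item of her own, and it is EFX if dropping \emph{any} item suffices. In a $\beta$-EFX allocation the latter comparison need only hold up to a factor $\beta$.

The two goals conflict already in $\{1,k\}$-instances, where costs are additive and every item costs every agent $1$ or $k$. He and Tao~\cite{HT26} show that EFX and PO can be incompatible when $n\ge4$ and $k>\lceil n/2\rceil+1$. On the positive side, EF1 and PO allocations for these instances can be computed in polynomial time~\cite{EPS22,GMQ22,WZZ23}. Garg et al.~\cite{GMQ25} obtain $3$-EFX and PO allocations. Lin et al.~\cite{LWZ25} lower the factor to $2-1/k$, and reach exact EFX for $k=2$.

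The proof of the $(2-1/k)$ bound in~\cite{LWZ25} has two layers. The first is imported from~\cite{GMQ22,WZZ23}: a market equilibrium that is EF1 with respect to payments (pEF1). Computing it involves a hierarchy of agent groups, successive payment raises, and transfers through intermediate agents. The second layer is a sequence of exchanges, analyzed through three invariants on two changing groups of agents. Garg and Murhekar~\cite{GM25} later rederived the bound within a general framework for such exchanges. Their framework streamlines the second layer, but still has to be supplied with a suitable initial allocation.

\subsection{Our Results and Techniques}

We replace both layers by one short argument. The only outside tool is the augmenting-path algorithm for bipartite matching.

\medskip\noindent
{\bf Result 1} (Theorem~\ref{thm:main}, first proved in~\cite{LWZ25}){\bf.}
{\em For every $k>1$, a $(2-1/k)$-EFX and PO allocation of a $\{1,k\}$-instance can be computed in polynomial time.}
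\medskip

The main observation is that the payments need not be searched for. We prescribe bundle sizes that differ by at most one and, subject to these sizes, assign as many items as possible at cost $1$. This matching determines a payment of $1$ or $k$ for each item, and these payments are final. We then move high payment items from the largest earner to the smallest. The usual obstacle is that the smallest earner may be unable to take such an item without breaking the equilibrium. Here this cannot happen: because the initial sizes are balanced, every agent for whom it could be a problem stays within $k$ of the top earning. Finally, each agent gets one chance to trade a high payment item for the bundle she finds cheapest. One monotone quantity per agent gives the approximation ratio.

The same starting point gives the second theorem of~\cite{LWZ25} for a whole interval of values of $k$.

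\medskip\noindent
{\bf Result 2} (Theorem~\ref{thm:two}){\bf.}
{\em For $1<k\le2$, an EFX and PO allocation of a $\{1,k\}$-instance can be computed in polynomial time.}
\medskip

The proof for $k=2$ in~\cite{LWZ25} traces the execution history of the pEF1 algorithm. Ours uses one kind of swap and a sum of squares. Without the PO requirement, EFX allocations for $k\le 2$ were obtained by He and Tao~\cite{HT26} through a variant of round-robin.

\subsection{Other Related Work}

Several of our ingredients come from, or have close relatives in, earlier work.

\paragraph{Markets and Balanced Allocations.}
Certifying efficiency by an equilibrium while moving items towards the poorest agent is the method of Barman et al.~\cite{BKV18}, adapted to bi-valued chores in~\cite{EPS22,GMQ22,WZZ23}. Garg et al.\ compute equilibria with balanced bundle sizes for bi-valued costs~\cite{GMQ23} and for general additive costs~\cite{GMQ25}. They use them to reach EFX and PO in bi-valued instances with $n=3$ and with $m\le 2n$, respectively. Teh~\cite{Teh26} shows that, for positive costs and fixed bundle sizes, fractional Pareto optimality amounts to minimizing the product of the assigned costs. Our Lemma~\ref{lem:matching} is a bi-valued form of this fact, with the payments read off as in the proof of K\"onig's theorem. Kawase and Mahara~\cite{KM26} use one weighted matching to find fair and efficient balanced allocations of personalized bi-valued goods.

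\paragraph{Exchanges.}
Trading one chore for an entire bundle is the ``chore swap'' of Garg et al.~\cite{GMQ25}, which is also the operation used in~\cite{LWZ25}. Performing these trades in one pass, each time with the cheapest bundle, follows Garg and Murhekar~\cite{GM25}. The one-for-one swap in Section~\ref{sec:two} is one of the two moves used for $k=2$ in~\cite{LWZ25}.

\section{Preliminary}

Let $N=\{1,\dots,n\}$ be the set of agents and $M$ the set of $m$ items. In a \emph{$\{1,k\}$-instance}, where $k>1$, agent $i$ has a cost $c_i(e)\in\{1,k\}$ for each item $e$. Every instance with two distinct positive cost values has this form after scaling. As in~\cite{LWZ25}, we leave aside the case where one value is zero, in which exact EFX and PO can be achieved in polynomial time~\cite{TWYZ25}.

All functions on items are extended additively to sets, and $X-e$ stands for $X\setminus\{e\}$. An \emph{allocation} $\bX=(X_1,\dots,X_n)$ is a partition of $M$ into possibly empty bundles.

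\begin{definition}[$\beta$-EFX and PO]
An allocation $\bX$ is \emph{$\beta$-EFX} if $c_i(X_i-e)\le\beta\cdot c_i(X_j)$ for all $i,j\in N$ and $e\in X_i$. It is \emph{EFX} if this holds with $\beta=1$. It is \emph{PO} if no allocation lowers the cost of some agent without increasing the cost of another.
\end{definition}

\paragraph{Fisher Market.}
We only need markets of the following special form.

\begin{definition}[Market and Equilibrium]
A \emph{market} consists of a set $U\subseteq N$ of \emph{unraised} agents and a set $H\subseteq M$ of \emph{high} items such that $c_i(e)=k$ for all $i\in U$ and $e\in H$. The other agents are \emph{raised} and the other items are \emph{low}. The \emph{payments} and \emph{scaled costs} are
\[
p(e)=\begin{cases}1& e\notin H,\\ k& e\in H,\end{cases}
\qquad\qquad
d_i(e)=\begin{cases}c_i(e)& i\in U,\\ k\cdot c_i(e)& i\notin U.\end{cases}
\]
Agent $i$ \emph{accepts} item $e$ if $d_i(e)=p(e)$. An allocation is an \emph{equilibrium} if every agent accepts all of her items. We call $p(X_i)$ the \emph{earning} of agent $i$.
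\end{definition}

Replacing each $c_i$ by $d_i$ affects neither $\beta$-EFX nor PO.

\begin{lemma}\label{lem:market}
In every market the following hold.
\begin{enumerate}
\item[(1)] $d_i(e)\ge p(e)$ for all $i$ and $e$. If $d_i(e)<k$, then $e$ is low and $i$ accepts it.
\item[(2)] Unraised agents accept all high items, and raised agents accept no low item.
\item[(3)] Every equilibrium is PO.
\end{enumerate}
\end{lemma}
\begin{proof}
The scaled costs of a raised agent lie in $\{k,k^2\}$. Those of an unraised agent lie in $\{1,k\}$ and equal $k$ on $H$. This gives (1) and (2). By (1), every allocation satisfies $\sum_i d_i(X_i)\ge p(M)$. An equilibrium attains equality, so it admits no Pareto improvement.
\end{proof}

\section{\texorpdfstring{$(2-1/k)$-EFX and PO Allocations for $\{1,k\}$-Instances}{(2-1/k)-EFX and PO Allocations}}

We first construct a market together with an equilibrium. The market then stays fixed, and only the allocation changes. Throughout, let $q=\lfloor m/n\rfloor$.

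\subsection{A Balanced Equilibrium}

\begin{lemma}\label{lem:matching}
A market and an equilibrium in which every bundle has $q$ or $q+1$ items can be computed in $O(nm^2)$ time.
\end{lemma}
\begin{proof}
Fix any quotas $q_i\in\{q,q+1\}$ with sum $m$. Choose disjoint sets $A_1,\dots,A_n$ of maximum total size such that $|A_i|\le q_i$ and every item of $A_i$ costs $1$ to agent $i$. This is a bipartite matching problem with capacities, solved by at most $m$ augmentations of $O(nm)$ time each.

Call agent $i$ \emph{deficient} if $|A_i|<q_i$. Draw an arc $i\to j$ if $A_j$ contains an item that costs $1$ to $i$. Let $U$ consist of the deficient agents and all agents reachable from them, and let $H=M\setminus\bigcup_{i\in U}A_i$.

To see that this is a market, let $i\in U$ and $c_i(e)=1$. Suppose that $e$ is unmatched, and take a simple path from a deficient agent to $i$. Let $i$ take $e$, and let every other agent on the path take from her successor an item that costs her $1$. This enlarges the matching within the quotas, a contradiction. Hence $e\in A_j$ for some $j$. Then $j\in U$, and so $e\notin H$.

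Every agent $i$ accepts the items of $A_i$: their scaled cost and payment are both $1$ if $i\in U$, and both $k$ otherwise. Now use the unmatched items to fill all quotas. These items are high and go to deficient agents, who are unraised and therefore accept them.
\end{proof}

If $q=0$, then no agent has more than one item, and this equilibrium is already EFX and PO. From now on we assume $q\ge1$.

\subsection{The Reallocation Algorithm}

Let $p_{\max}$ and $p_{\min}$ denote the largest and the smallest earning in the current allocation. Algorithm~\ref{alg:main} first makes \emph{transfers} until they differ by at most $k$. It then gives each agent one turn, in which she may make an \emph{exchange}. All ties are broken arbitrarily.

\begin{algorithm}[htbp]
\caption{Transfers followed by one round of exchanges}\label{alg:main}
\KwIn{The market and the equilibrium $\bX$ of Lemma~\ref{lem:matching}, with $q\ge 1$}
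\While{$p_{\max}>p_{\min}+k$}{
  move a high item from an agent earning $p_{\max}$ to an agent earning $p_{\min}$\;
}
\For{$i=1,\dots,n$}{
  let $j\in N$ minimize $d_i(X_j)$\;
  \If{$X_i$ contains a high item $e$ and $d_i(X_j)<k$}{
    $(X_i,\,X_j)\gets\big((X_i-e)\cup X_j,\ \{e\}\big)$\;
  }
}
\KwOut{$\bX$}
\end{algorithm}

\begin{example}
Let $n=4$ and $k=6$. Items $a_1,a_2,a_3$ cost $1$ only to agent $1$, and items $b_1,\dots,b_5$ cost $1$ only to agents $2,3,4$. Lemma~\ref{lem:matching} may return the bundles $\{a_1,a_2\}$, $\{b_1,b_2\}$, $\{b_3,b_4\}$, $\{b_5,a_3\}$, with $U=\{2,3,4\}$ and $H=\{a_1,a_2,a_3\}$. Transferring $a_2$ to agent $2$ changes the earnings from $(12,2,2,7)$ to $(6,8,2,7)$. Agents $2,3,4$ then each make an exchange, and the output is $\{a_1\}$, $\{a_2\}$, $\{a_3\}$, $\{b_1,\dots,b_5\}$.
\end{example}

\subsection{Invariants and Analysis of Algorithm}

We begin with the transfers.

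\begin{invariant}[Transfer Invariant]\label{inv:transfer}
$\bX$ is an equilibrium, every agent earns at least $q$, and every raised agent earns at least $p_{\max}-k$.
\end{invariant}

\begin{lemma}\label{lem:transfer}
The while-loop is well defined, maintains Invariant~\ref{inv:transfer}, and stops after at most $m$ transfers.
\end{lemma}
\begin{proof}
Initially every agent has at least $q$ items. A raised agent has only high items, so she earns at least $kq$, while $p_{\max}\le k(q+1)$. Thus the invariant holds at the start.

Suppose that it holds and that $p_{\max}>p_{\min}+k$. The donor earns more than $q+1$. She has at most $q+1$ low items, as these are never transferred, so she has a high item. The recipient earns less than $p_{\max}-k$, so she is unraised and accepts this item. The two new earnings, $p_{\max}-k$ and $p_{\min}+k$, lie between $p_{\min}$ and $p_{\max}$. Hence $p_{\min}$ does not decrease and $p_{\max}$ does not increase. Only the donor's earning drops, and it drops to the old value of $p_{\max}-k$. So the invariant is preserved.

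Since $p_{\min}$ never decreases, an agent who has received an item earns at most $p_{\min}+k$ from then on, and does not donate afterwards. Thus each item moves at most once.
\end{proof}

Let $z\ge q\ge 1$ be the value of $p_{\min}$ when the while-loop stops. At that moment, for every agent $i$,
\begin{equation}\label{eq:level}
z\le p(X_i)\le z+k,\qquad\text{and}\qquad p(X_i)\le q+1\le z+1\ \text{ if $X_i$ has no high item.}
\end{equation}
To analyze the exchanges, define for each agent $a$, in terms of the current allocation,
\[
\mu_a=\min\{k,\ d_a(X_1),\dots,d_a(X_n)\}.
\]

\begin{lemma}\label{lem:exchange}
During the for-loop, $\bX$ remains an equilibrium, all earnings remain at least $z$, and no $\mu_a$ decreases.
\end{lemma}
\begin{proof}
Suppose that $i$ exchanges $e$ for $X_j$. Since $d_i(X_j)<k$, all items of $X_j$ are low and $i$ accepts them; in particular $j\ne i$. Since $p(X_j)\ge z\ge1$, agent $j$ holds a low item. So she is unraised and accepts $e$, and the new allocation is an equilibrium.

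One of the two new bundles contains the old $X_j$. The other is $\{e\}$, and $d_a(e)\ge p(e)=k>p(X_j)\ge z$ for every agent $a$. Hence neither bundle pays less than $z$, and neither has scaled cost below $\mu_a$ for any $a$.
\end{proof}

\begin{lemma}\label{lem:final}
In the output, every agent $i$ satisfies $|X_i|=1$ or $d_i(X_i)\le z+\mu_i$.
\end{lemma}
\begin{proof}
Outside her own turn, the bundle of $i$ can change only by becoming a single high item. Since $\mu_i$ never decreases, it suffices to prove $d_i(X_i)\le z+\mu_i$ at the end of her turn.

She begins her turn with her bundle from~\eqref{eq:level} or with a single high item. If she has no high item, then $d_i(X_i)=p(X_i)\le z+1\le z+\mu_i$, because no bundle is empty. If she has a high item $e$, then $d_i(X_i-e)=p(X_i)-k\le z$. She ends her turn with $X_i-e$ together with the cheaper of $\{e\}$ and $X_j$. The scaled cost of this last part is $\min\{k,d_i(X_j)\}$, which is the value of $\mu_i$ at the start of the turn.
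\end{proof}

\begin{theorem}\label{thm:main}
For every $k>1$ and every $\{1,k\}$-instance, a $(2-1/k)$-EFX and PO allocation can be computed in polynomial time, with $O(nm^2)$ arithmetic operations.
\end{theorem}
\begin{proof}
The output of Algorithm~\ref{alg:main} is an equilibrium, so it is PO. An agent with one item satisfies the EFX condition trivially. For any other agent $i$, any $e\in X_i$ and any $j\in N$, Lemma~\ref{lem:final} gives
\[
d_i(X_i-e)\ \le\ z+\mu_i-1\ \le\ z+\Big(1-\frac1k\Big)\mu_i\ \le\ \Big(2-\frac1k\Big)\,d_i(X_j).
\]
The second inequality uses $\mu_i\le k$. The third uses $z\le p(X_j)\le d_i(X_j)$ and $\mu_i\le d_i(X_j)$. After Lemma~\ref{lem:matching}, there are at most $m$ transfers and exactly $n$ turns, each taking $O(m)$ operations.
\end{proof}

\section{\texorpdfstring{EFX and PO Allocations for $1<k\le2$}{EFX and PO Allocations for k at most 2}}\label{sec:two}

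When $k\le2$, the bundle sizes of Lemma~\ref{lem:matching} never have to change. The next lemma, which holds for every $k>1$, supplies the only move we need.

\begin{lemma}\label{lem:swap}
Let $\bX$ be an equilibrium whose bundle sizes differ by at most one, and suppose that $c_i(X_i-g)>c_i(X_j)$ for some $g\in X_i$. Then $p(X_i)>p(X_j)+1$, and there are a high item $e\in X_i$ and a low item $f\in X_j$ whose swap gives another equilibrium.
\end{lemma}
\begin{proof}
First, $p(X_i)-1\ge d_i(X_i-g)>d_i(X_j)\ge p(X_j)$. Next, $X_i-g$ costs agent $i$ more than $X_j$ although $|X_i-g|\le|X_j|$. So there are $e\in X_i$ and $f\in X_j$ with $c_i(e)=k$ and $c_i(f)=1$. From $k\le d_i(e)=p(e)\le k$ we see that $e$ is high and $i$ is unraised. Hence $d_i(f)=1$, so $f$ is low and $i$ accepts it. Since $j$ holds a low item, she is unraised and accepts $e$.
\end{proof}

\begin{theorem}\label{thm:two}
For every $\{1,k\}$-instance with $1<k\le2$, an EFX and PO allocation can be computed in polynomial time. Moreover, its bundle sizes differ by at most one.
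\end{theorem}
\begin{proof}
Start from the equilibrium of Lemma~\ref{lem:matching}, and apply the swap of Lemma~\ref{lem:swap} as long as the allocation is not EFX. Swaps preserve the bundle sizes and the equilibrium, so we only need to bound their number.

Let $h_a=|X_a\cap H|$ and $s_a=|X_a|+h_a$. Before a swap between $i$ and $j$,
\[
1<p(X_i)-p(X_j)=\big(|X_i|-|X_j|\big)+(k-1)(h_i-h_j).
\]
As $|X_i|-|X_j|\le1$, we have $h_i>h_j$. As $k-1\le1$, the right-hand side is then at most $s_i-s_j$, so this integer is at least $2$. The swap lowers $s_i$ by one and raises $s_j$ by one, and thus lowers $\sum_a s_a^2$ by at least $2$. Since $\sum_a s_a^2\le(2m)^2$, there are at most $2m^2$ swaps.
\end{proof}

\section{Conclusion and Open Problems}

For $\{1,k\}$-instances, the payments given by one maximum matching support a $(2-1/k)$-EFX equilibrium for every $k>1$, and an EFX equilibrium for $k\le 2$. The four-agent example of He and Tao~\cite{HT26} rules out a general EFX and PO guarantee for every $k>3$. We do not know whether such a guarantee holds for $2<k\le3$. It would also be interesting to determine, for larger $k$, the smallest $\beta$ for which $\beta$-EFX and PO allocations always exist.

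\end{document}
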